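# BOOTSTRAP AND WILD BOOTSTRAP FOR MISSPECIFIED LINEAR MODELS: SHARP CONDITIONS ON MOMENTS AND DIMENSION

Claude

*Autonomous unpublished manuscript*

Bootstrap and wild bootstrap are studied for a linear contrast of the least squares estimate in a random design model of dimension $p=o(n)$. The regression function need not be linear. We assume a nondegenerate variance, a Lindeberg condition and a uniform integrability condition on second moments. Suppose that linear forms of the standardized design vector have bounded moments of order $q>2$, also after weighting by the squared error. Then bootstrap is consistent for all such models if and only if $p=o(n^\alpha)$, where $\alpha=\min\{(q-2)/(q-1),3/4\}$. For wild bootstrap $3/4$ is replaced by $1/2$. Five moments thus give the range for which Mammen (1993) needed 24. If the standardized design vector has independent components with bounded fourth moments, both procedures are consistent for every $p=o(n)$, and no lower moment suffices. This confirms a conjecture of Mammen. Under four moments we also obtain a necessary and sufficient condition for consistency in each individual sequence of models.

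*Key words and phrases.* Bootstrap, wild bootstrap, misspecification, increasing dimension, heavy tails, leverage points.

**1. Introduction.** This paper determines how the dimension that the bootstrap can tolerate in least squares regression depends on the tails of the design. The observations are i.i.d. pairs $(X_i,Y_i)$ in $\mathbf R^p\times\mathbf R$ with finite second moments, written as

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The dimension $p$, the distribution of the pairs and a contrast vector $c$ may all change with $n$. Let $(X,\varepsilon)$ be a copy of $(X_1,\varepsilon_1)$ which is independent of the sample. The parameter $\beta$ belongs to the best linear predictor, so that

$$EX\varepsilon=0. \tag{1.2}$$

We use the standardization

$$EXX^T=I,\qquad \sup_nE\varepsilon^2<\infty,\qquad\|c\|=1. \tag{1.3}$$

Since least squares is equivariant, the statistician does not need to know the transformation which achieves (1.3). Put

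$$m=E(\varepsilon|X),\qquad Z=c^TX,\qquad Z_i=c^TX_i,\qquad\sigma^2=EZ^2\varepsilon^2 .$$

Our main interest is in misspecified models, where $m$ does not vanish.

Let $\hat\beta$ be the least squares estimate. Moore–Penrose inverses are used when a Gram matrix is singular. The law of $T=\sqrt n\,c^T(\hat\beta-\beta)$ is to be estimated by one of the following procedures.

BOOTSTRAP [Efron (1982), Freedman (1981)]. Draw $n$ pairs with replacement from the sample, compute their least squares estimate $\hat\beta^*$, and put $T^*=\sqrt n\,c^T(\hat\beta^*-\hat\beta)$.

WILD BOOTSTRAP [Wu (1986), Liu (1988)]. Let $\hat\varepsilon_i$ be the residuals. Independently of the sample, draw i.i.d. variables $U_i$ from a fixed law with mean 0 and variance 1. Compute the least squares estimate $\hat\beta^W$ from the pairs $(X_i,X_i^T\hat\beta+\hat\varepsilon_iU_i)$, and put $T^W=\sqrt n\,c^T(\hat\beta^W-\hat\beta)$.

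We write $\mathscr L^*$ for conditional laws given the sample and $d_\infty$ for the Kolmogorov distance. Bootstrap is called *consistent* if $d_\infty(\mathscr L^*(T^*),\mathscr L(T))\to0$ in probability, and likewise for wild bootstrap.

The basic result for increasing $p$ is Theorem 1 of Mammen (1993). It assumes a Lindeberg condition and, for some $\delta>0$,

$$p^{1+\delta}/n\to0,\qquad\sup_n\sup_{\|d\|=1}E|d^TX|^{4\lceil2/\delta\rceil}(1+\varepsilon^2)<\infty. \tag{1.4}$$

It gives consistency of bootstrap for $\delta\ge1/3$, of wild bootstrap for $\delta\ge1$, and of both for every $\delta$ if $m=0$. Mammen conjectured that the moment condition can be weakened, and suggested that four moments should be enough when $X$ has i.i.d. components. He also left open the treatment of increasing dimension in the presence of leverage points.

We show that the exponent $4\lceil2/\delta\rceil$ can be replaced by $2+1/\delta$, and that in misspecified models no smaller exponent will do. For independent components four moments suffice, and then both procedures work for all $p=o(n)$, even under misspecification. Our general conditions admit a growing number of leverage points.

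Later work has mostly taken other directions. El Karoui and Purdom (2018) showed that the usual resampling plans break down when $p/n$ has a positive limit. For that regime and for linear models which hold exactly or approximately, Cattaneo, Jansson and Newey (2018) proposed corrected variance estimates. Liang and Ma (2026) propose a different resampling plan, and for the ordinary bootstrap they still refer to Mammen's condition.

For misspecified models, Kuchibhotla, Rinaldo and Wasserman (2020) obtained normal approximations for $p=o(n^{1/2})$, up to logarithms. Chang, Kuchibhotla and Rinaldo (2023) reached $p=o(n^{2/3})$, again up to logarithms, with a bias correction and twelve moments of the design. They also showed that in this range no correction is needed for independent components with sufficiently many moments. Chang and Kuchibhotla (2026) constructed a higher order debiased estimate which is asymptotically normal under fourth moment conditions if $p\log^2n=o(n)$. That result concerns a different estimate. Here the least squares estimate and both resampling plans are left unchanged, and our negative results refer only to them. To our knowledge, Theorem 1 below is the first improvement of the moment condition in (1.4) which covers Mammen's whole range of dimensions in misspecified models.

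Section 2 states the consistency theorem. Section 3 identifies the centers of $\mathscr L(T)$ and $\mathscr L^*(T^*)$ and derives a criterion for consistency. Section 4 shows that the conditions are sharp. All proofs are collected in Section 5.

**2. Consistency under weak moment conditions.** Our standing assumptions are

$$p/n\to0, \tag{2.1}$$

$$\lim_{M\to\infty}\limsup_n\sup_{\|d\|=1}E(d^TX)^2(1+\varepsilon^2)\mathbf 1[|d^TX|>M]=0, \tag{2.2}$$

$$\liminf_n\sigma>0,\qquad EZ^2\varepsilon^2\mathbf 1[Z^2\varepsilon^2\ge\gamma n]\to0\quad\text{for every }\gamma>0. \tag{2.3}$$

For matrices, $\|\cdot\|$ is the operator norm.

THEOREM 1. *Assume* (1.1)–(1.3) *and* (2.1)–(2.3).

(a) *Suppose that for a fixed $\delta>0$*

$$p^{1+\delta}/n\to0,\qquad\sup_n\sup_{\|d\|=1}E|d^TX|^{2+1/\delta}(1+|m|)<\infty. \tag{2.4}$$

*Then bootstrap is consistent if $\delta\ge1/3$, and wild bootstrap is consistent if $\delta\ge1$.*

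(b) *Both procedures are consistent if*

$$\sup_n\sup_{\|d\|=1}E(d^TX)^4<\infty,\qquad\sup_{A=A^T,\ \|A\|\le1}\operatorname{var}(X^TAX)=o(n). \tag{2.5}$$

*In particular this holds if the components of $X$ are independent with uniformly bounded fourth moments.*

(c) *Both procedures are consistent if $m=0$.*

Condition (1.4) implies (2.1), (2.2) and (2.4). Theorem 1 therefore contains Mammen's theorem, except that we state the condition $\liminf\sigma>0$ explicitly.

Some such condition is needed for the Kolmogorov distance, also under (1.4). Let $X$ be uniform on $\{\sqrt2e_1,\sqrt2e_2\}$ and let $c=e_1$. In the second cell let $\varepsilon$ be a random sign. In the first cell let it equal $\pm1$ with probability $1/n$ each, and 0 otherwise. With limiting probability $e^{-1}$ all errors in the first cell vanish, and then both bootstrap laws degenerate at 0. But $\liminf P(T\ne0)\ge e^{-1}$.

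The conditions can be checked from separate moments. Suppose that $E|d^TX|^s$ and $E|\varepsilon|^r$ are uniformly bounded, with $1/s+1/r<1/2$. Hölder's inequality gives (2.2) and the Lindeberg condition. It gives the moment bound in (2.4) if $2+1/\delta\le s(1-1/r)$. With $r=4$, seven moments of the design are enough for $p=o(n^{3/4})$.

To see that leverage points are admitted, take bounded errors, $p=\lfloor n^{3/5}\rfloor$ and $X=R\zeta$. Here $\zeta$ is a vector of independent random signs. The independent factor $R$ equals $n^{9/40}$ with probability $n^{-9/10}$, and otherwise it equals the constant which makes $ER^2=1$. Then (2.4) holds with $\delta=1/2$. About $n^{1/10}$ observations have $\|X_i\|^2/n\sim n^{1/20}$. The leverage of such an observation tends to one, because the other observations contribute only $O_P(n)$ to the sum of squares in its direction. The largest eigenvalue of $n^{-1}\sum X_iX_i^T$ diverges, so a power series for its inverse is not available.

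**3. Bias of the estimate and of the bootstrap.** Under the conditions of this section both procedures reproduce the shape and the scale of $\mathscr L(T)$. Only the location can be wrong, and we now compute it. Let $\Pi$ be a Poisson variable with mean 1, and for $t\ge0$ put

$$\phi_0(t)=\frac1{1+t},\qquad\phi_1(t)=E\,\frac{\Pi}{1+\Pi t}.$$

Under (2.1) and (2.2), for $j=0,1$ and large $n$, the equation

$$\Gamma_j^{-1}=E\big[\phi_j(X^T\Gamma_jX/n)XX^T\big] \tag{3.1}$$

has exactly one symmetric solution with $I/2\le\Gamma_j\le2I$ (Lemma 1). Define the numbers

$$B_j=\sqrt n\;c^T\Gamma_j\,E\big[\phi_j(X^T\Gamma_jX/n)X\varepsilon\big]. \tag{3.2}$$

Thus $B_j=\sqrt n\,c^T(\beta_j-\beta)$, where $\beta_j$ is the population least squares coefficient for the weight function $\phi_j(X^T\Gamma_jX/n)$. Sampling discounts long design vectors, and resampling discounts them further.

We use the following conditions, for a fixed $q$ with $2<q\le4$:

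$$\sup_n\sup_{\|d\|=1}E|d^TX|^q<\infty, \tag{3.3}$$

$$p=o(n^{2-4/q}). \tag{3.4}$$

For $q=4$, condition (3.4) is just (2.1).

THEOREM 2. *Assume* (1.1)–(1.3) *and* (2.1)–(2.3). *Suppose that* (3.3) *and* (3.4) *hold, or that $m=0$. Then*

$$d_\infty\big(\mathscr L(T),N(B_0,\sigma^2)\big)\to0,$$

$$d_\infty\big(\mathscr L^*(T^*),N(B_1-B_0,\sigma^2)\big)\to0\quad(\textit{in probability}),$$

$$d_\infty\big(\mathscr L^*(T^W),N(0,\sigma^2)\big)\to0\quad(\textit{in probability}).$$

*Bootstrap is consistent if and only if $B_1-2B_0\to0$. Wild bootstrap is consistent if and only if $B_0\to0$. Moreover, the sandwich estimate $\hat\sigma^2=\operatorname{var}^*(T^W)$ satisfies $\hat\sigma^2-\sigma^2\to0$ in probability.*

The sequences $B_0$ and $B_1$ may be unbounded.

Equations like (3.1) are known from deterministic equivalents for random matrices. See Louart and Couillet (2018) for concentrated random vectors, and Niu, Liao, Ling and Mahoney (2025) for sampling of rows. A scalar equation with Poisson weights appears in El Karoui and Purdom (2018). What Theorem 2 adds is that (3.1) and (3.2) locate the misspecified contrast and its bootstrap version up to $o(n^{-1/2})$, using at most four moments of the design.

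**4. Sharpness of the conditions.** For $q>2$ put

$$\alpha^*(q)=\min\Big\{\frac{q-2}{q-1},\frac34\Big\},\qquad\alpha^W(q)=\min\Big\{\frac{q-2}{q-1},\frac12\Big\}.$$

THEOREM 3. *Fix $q>2$ and a sequence of dimensions $p=o(n)$. Let $\mathscr C_q$ be the class of all sequences of models and contrasts with these dimensions which satisfy* (1.1)–(1.3), (2.3) *and*

$$\sup_n\sup_{\|d\|=1}E|d^TX|^q(1+\varepsilon^2)<\infty. \tag{4.1}$$

*Bootstrap is consistent for every member of $\mathscr C_q$ if and only if $p=o(n^{\alpha^*(q)})$. Wild bootstrap is consistent for every member of $\mathscr C_q$ if and only if $p=o(n^{\alpha^W(q)})$. The counterexamples can be chosen with $|\varepsilon|\le2$.*

In the worst case, then, bootstrap tolerates a larger dimension than wild bootstrap exactly when $q>3$. Moments beyond the fifth bring no further gain. Table 1 compares these ranges with (1.4).

TABLE 1
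*Exponents $\alpha$ such that $p=o(n^\alpha)$ gives consistency throughout $\mathscr C_q$*

| $q$ | 3 | 4 | 5 | 8 | 24 |
|---|---|---|---|---|---|
| Bootstrap, Mammen (1993) | none | 1/3 | 1/3 | 1/2 | 3/4 |
| Bootstrap, sharp | 1/2 | 2/3 | 3/4 | 3/4 | 3/4 |
| Wild bootstrap, Mammen (1993) | none | 1/3 | 1/3 | 1/2 | 1/2 |
| Wild bootstrap, sharp | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

The last theorem concerns parts (b) and (c) of Theorem 1.

THEOREM 4. (a) *For every $2<q<4$ there is a sequence of models satisfying* (1.1)–(1.3) *and* (2.1)–(2.3) *in which the components of $X$ are i.i.d. with bounded absolute moments of order $q$, and both procedures are inconsistent.*

(b) *Let $p\to\infty$ and $p\le n/2$. There is a sequence of models satisfying* (1.1)–(1.3) *and* (2.3), *with $\varepsilon$ standard normal and independent of $X$, in which both procedures are inconsistent. If $\liminf p/n>0$, it satisfies* (4.1) *for every $q$.*

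Part (b) is a version of the phenomenon found by El Karoui and Purdom (2018). It shows that (2.1) cannot be dropped. Since $E(d^TX)^2(1+\varepsilon^2)=2$ there for all unit vectors $d$, it also shows that (2.2) cannot be weakened to boundedness of second moments.

**5. Proofs.** Lemmas 1–6 assume (1.1)–(1.3), (2.1) and (2.2), and they hold for large $n$. The main step is Lemma 3. It isolates the bias of a weighted least squares estimate by deleting one or two observations, and it needs no upper bound on the Gram matrix.

Put $h=\|X\|^2/n$, $\ell=\min(h,1)$ and $\psi(t)=t/(1+t)$. By (1.3) and (2.2) there is a constant $\Lambda$ with $E(d^TX)^2(1+\varepsilon^2)\le\Lambda\|d\|^2$ for all $d$. For a square integrable function $\xi$ of $X$, define

$$\tau=\sup_{\|d\|=1}E(d^TX)^2(1+\varepsilon^2)\ell,\qquad\tau_0=\sup_{\|d\|=1}E(d^TX)^2\ell,\qquad\rho(\xi)=\sup_QE(X^TQX)^{1/2}|\xi|\ell .$$

Here $Q$ runs over the positive semidefinite matrices of trace 1. Write $\rho=\rho(m)$.

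The event $|d^TX|\le M$ contributes at most $M^2\Lambda p/n$ to $\tau$. So (2.1), (2.2) and the Cauchy–Schwarz inequality give

$$\tau_0\le\tau\to0,\qquad\rho^2\le\Lambda E\ell^2\le\Lambda p/n\to0. \tag{5.1}$$

Let $\mathscr A$ be the set of symmetric matrices between $I/2$ and $2I$. For integers $k\ge0$, positive semidefinite $A'$ and $A\in\mathscr A$,

$$\psi(kX^TA'X/n)\le k(1+\|A'\|)\ell, \tag{5.2}$$

$$|\psi(kX^TA'X/n)-\psi(kX^TAX/n)|\le2k\ell\,|X^T(A'-A)X|/\|X\|^2 . \tag{5.3}$$

The second bound, read as 0 for $X=0$, follows from $|\psi(s)-\psi(t)|\le|s-t|/(1+t)$.

Fix $C_0\ge5$. Let $\mathscr M$ be the set of distributions on $\{0,1,2,\dots\}$ with mean 1 and third moment at most $C_0$. Put $|\mu-\nu|=\sum_kk^2|\mu(k)-\nu(k)|$ and

$$\phi_\mu(t)=\sum_k\frac{k\mu(k)}{1+kt},\qquad\Phi_\mu(A)=E\phi_\mu(X^TAX/n)XX^T,\qquad b_\mu(A)=\sqrt n\,E\phi_\mu(X^TAX/n)\,c^TAX\,m .$$

Subscripts 0 and 1 refer to the point mass $\mu_0$ at 1 and to the Poisson law $\mu_1$. This agrees with Section 3.

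LEMMA 1. *For every $\mu\in\mathscr M$ the equation $\Gamma^{-1}=\Phi_\mu(\Gamma)$ has a unique solution $\Gamma_\mu\in\mathscr A$. Put $B_\mu=b_\mu(\Gamma_\mu)$. With a constant $C$ depending only on $C_0$, for $A\in\mathscr A$ and $\nu\in\mathscr M$,*

$$|b_\mu(A)-B_\mu|\le C\sqrt n\,\rho\,\|A\Phi_\mu(A)-I\|, \tag{5.4}$$

$$|b_\mu(I)-B_\mu|\le C\sqrt n\,\rho\,\tau_0, \tag{5.5}$$

$$|B_\mu-B_\nu|\le C\sqrt n\,\rho\,|\mu-\nu|. \tag{5.6}$$

PROOF. We have $1-\phi_\mu(t)=\sum_k\mu(k)k\psi(kt)$. For $A,A'\in\mathscr A$ put $\theta=\|A-A'\|+|\mu-\nu|$. By (5.2) and (5.3),

$$0\le1-\phi_\mu(X^TAX/n)\le C\ell,\qquad|\phi_\mu(X^TAX/n)-\phi_\nu(X^TA'X/n)|\le C\ell\theta .$$

Therefore $(1-C\tau_0)I\le\Phi_\mu(A)\le I$ and $\|\Phi_\mu(A)-\Phi_\nu(A')\|\le C\tau_0\theta$. Since $EXm=0$, we may replace $\phi_\mu$ by $\phi_\mu-1$ in $b_\mu$. This gives $|b_\mu(A)-b_\nu(A')|\le C\sqrt n\rho\theta$.

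For small $\tau_0$ the map $A\mapsto\Phi_\mu(A)^{-1}$ sends $\mathscr A$ into itself and has Lipschitz constant at most $1/2$. It has a unique fixed point $\Gamma_\mu$, and

$$\|A-\Gamma_\mu\|\le2\|A-\Phi_\mu(A)^{-1}\|\le4\|A\Phi_\mu(A)-I\|.$$

This proves (5.4). The choice $A=I$ gives (5.5). For (5.6) take $A=\Gamma_\nu$, and use the Lipschitz bounds for $\Phi$ and $b$. □

A nonrandom vector $w=(w_1,\dots,w_n)$ is called *admissible* if its empirical distribution lies in $\mathscr M$. All bounds below are uniform over admissible $w$ and over deleted indices. Constants $C$ may now also depend on the bounds in the assumptions. For a set $J$ of at most two indices put

$$S_J=\frac1n\sum_{i\notin J}w_iX_iX_i^T,\qquad G_J=(S_J+n^{-2}I)^{-1}.$$

We write $S$ and $G$ for $J=\varnothing$, and $G_i$ and $G_{ij}$ in the other cases. Bounds on the smallest eigenvalue under weak moment conditions are well known; see Koltchinskii and Mendelson (2015). We include a short proof of the weighted version that we need.

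LEMMA 2. *For every $\eta>0$ there is a $\kappa>0$ with $P(\lambda_{\min}(S_J)<1-\eta)\le e^{-\kappa n}$. Furthermore $E\|G_J\|^k=O(1)$ for every fixed $k>0$, and*

$$\sup_{\|d\|=1}E\|(G_J-I)d\|^2\to0. \tag{5.7}$$

PROOF. Let $f_i(s)=\min(w_i,M)\min(s^2,M^2)$ for $i\notin J$, and $f_i=0$ for $i\in J$. Then $d^TS_Jd\ge n^{-1}\sum_if_i(d^TX_i)$. By (2.2) and admissibility, we can fix $M$ such that the mean of the right-hand side is at least $1-\eta/3$ for all unit vectors $d$.

Let $D_n$ be the supremum over these $d$ of the absolute deviation from the mean. Each $f_i$ vanishes at 0 and has Lipschitz constant $2M^2$. Symmetrization and the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] give, with independent random signs $s_i$,

$$ED_n\le8M^2E\Big\|\frac1n\sum_is_iX_i\Big\|\le8M^2\sqrt{p/n}\to0.$$

Changing one observation changes $D_n$ by at most $M^3/n$. The bounded differences inequality [Boucheron, Lugosi and Massart (2013), Theorem 6.2] yields $P(D_n>ED_n+\eta/3)\le\exp(-2n\eta^2/(9M^6))$. This proves the first claim. The second follows because $\|G_J\|\le n^2$.

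For $\eta\le1/2$ and $s\ge1-\eta$ we have $(1/s-1)^2\le s-1+3\eta$. On the event $\Omega=\{\lambda_{\min}(S_J)\ge1-\eta\}$ this implies $(G_J-I)^2\le S_J+n^{-2}I-(1-3\eta)I$. Hence

$$E\mathbf 1_\Omega\|(G_J-I)d\|^2\le1+n^{-2}-(1-3\eta)P(\Omega)=3\eta+o(1).$$

The complement of $\Omega$ contributes $O(n^4e^{-\kappa n})$. Since $\eta$ is arbitrary, (5.7) follows. □

For a unit vector $v$ define

$$F_k(A;v,\xi)=E\,\frac{k\,v^TAX\,\xi}{1+kX^TAX/n}.$$

When $A$ is random, this expectation is taken over $X$ only. Put $\tilde T(w)=n^{-1/2}\sum_iw_ic^TGX_i\varepsilon_i$.

LEMMA 3. *In $L^2$,*

$$\tilde T(w)-\frac1{\sqrt n}\sum_iw_iZ_i\varepsilon_i-\frac1{\sqrt n}\sum_iF_{w_i}(G_i;c,m)\to0.$$

PROOF. Let $E_i$ denote integration over the $i$th observation. Suppose that $\Delta_i$ and $\Delta_{ij}$ are square integrable, and that $\Delta_{ij}$ does not depend on the $j$th observation. Then

$$E\Big[\sum_i(\Delta_i-E_i\Delta_i)\Big]^2\le\sum_iE\Delta_i^2+\sum_{i\ne j}E(\Delta_i-\Delta_{ij})^2. \tag{5.8}$$

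This is a known discrete form of the $L^2$ bound for Skorohod integrals; compare Decreusefond and Halconruy (2019). To verify it, note that the operators $\nabla_i=1-E_i$ are commuting orthogonal projections. Thus for $i\neq j$,

$$E(\nabla_i\Delta_i)(\nabla_j\Delta_j)=E(\nabla_j\Delta_i)(\nabla_i\Delta_j)\le\tfrac12E(\nabla_j\Delta_i)^2+\tfrac12E(\nabla_i\Delta_j)^2,$$

and $E(\nabla_j\Delta_i)^2\le E(\Delta_i-\Delta_{ij})^2$.

We apply (5.8) with

$$\Delta_i=n^{-1/2}w_i(c^TGX_i-Z_i)\varepsilon_i,\qquad\Delta_{ij}=n^{-1/2}w_i(c^TG_jX_i-Z_i)\varepsilon_i .$$

Put $h_i=X_i^TG_iX_i/n$. The Sherman–Morrison formula gives

$$GX_i=G_iX_i/(1+w_ih_i). \tag{5.9}$$

Hence $E_i\Delta_i=n^{-1/2}F_{w_i}(G_i;c,m)$. It remains to show that both sums in (5.8) tend to 0. Only indices with positive weight contribute.

By (5.9), $|c^TGX_i-Z_i|\le|c^T(G_i-I)X_i|+|Z_i|\psi(w_ih_i)$. We condition on $G_i$ and use $\psi^2\le\psi$, (5.2) and Lemma 2. For $w_i\ge1$ this gives

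$$E(c^TGX_i-Z_i)^2\varepsilon_i^2\le2\Lambda E\|(G_i-I)c\|^2+Cw_i\tau. \tag{5.10}$$

Therefore $\sum_iE\Delta_i^2\to0$. The same conditioning shows that for $i\in J$,

$$E(1+\|G_J\|)(c^TG_JX_i)^2(1+\varepsilon_i^2)\,\psi(w_iX_i^TG_JX_i/n)\le Cw_i\tau. \tag{5.11}$$

Now fix $i\ne j$. For $k,l\in\{i,j\}$ put

$$a_k=\sqrt{w_k}\,c^TG_{ij}X_k,\qquad H_{kl}=\sqrt{w_kw_l}\,X_k^TG_{ij}X_l/n .$$

The $2\times2$ matrix $H$ is positive semidefinite. So $D=\det(I+H)$ satisfies $D\ge1+H_{ii}+H_{jj}\ge|H_{ij}|$. If $\Xi$ has the two columns $\sqrt{w_k/n}\,X_k$, then $G\Xi=G_{ij}\Xi(I+H)^{-1}$. It follows that

$$\sqrt{w_i}\,c^TGX_i=\frac{(1+H_{jj})a_i-H_{ij}a_j}D,\qquad\sqrt{w_iw_j}\,\frac{X_i^TGX_j}n=\frac{H_{ij}}D. \tag{5.12}$$

Since $\sqrt{w_i}\,c^TG_jX_i=a_i/(1+H_{ii})$, we obtain

$$\sqrt{w_i}\,|c^T(G-G_j)X_i|=\Big|\frac{a_iH_{ij}^2}{(1+H_{ii})D}-\frac{a_jH_{ij}}D\Big|\le\Theta_{ij},\qquad\Theta_{ij}=|H_{ij}|\Big(\frac{|a_i|}{1+H_{ii}}+\frac{|a_j|}{1+H_{jj}}\Big).$$

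The inequality $\|G_{ij}x\|^2\le\|G_{ij}\|\,x^TG_{ij}x$ gives

$$E_jH_{ij}^2\le w_j\|G_{ij}\|H_{ii}/n,\qquad E_iH_{ij}^2\varepsilon_i^2\le\Lambda w_i\|G_{ij}\|H_{jj}/n .$$

We integrate the first term of $\Theta_{ij}$ over observation $j$ and the second over observation $i$. With (5.11) this yields

$$E\Theta_{ij}^2\varepsilon_i^2\le\frac{2w_j}nE\|G_{ij}\|a_i^2\varepsilon_i^2\psi(H_{ii})+\frac{2\Lambda w_i}nE\|G_{ij}\|a_j^2\psi(H_{jj})\le\frac{Cw_i^2w_j^2\tau}n. \tag{5.13}$$

Thus $E(\Delta_i-\Delta_{ij})^2\le Cw_i^3w_j^2\tau/n^2$, and the second sum in (5.8) is $O(\tau)$. □

LEMMA 4. *Assume* (3.3) *and put $\omega=n^{1/2-q/4}$. If $w$ has empirical distribution $\mu\in\mathscr M$, then*

$$E\Big|\frac1{\sqrt n}\sum_iF_{w_i}(G_i;c,m)-B_\mu\Big|\le C\sqrt n\,\rho\,\omega .$$

PROOF. Put $A=EG$. By (5.7), $A\in\mathscr A$. Let $u$ and $v$ be unit vectors. From $0\le G_j-G\le G_j$ and the Sherman–Morrison formula,

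$$|v^T(G_j-G)u|\le\min\big\{\|G_j\|,\ w_j|v^TG_jX_j|\,|u^TG_jX_j|/n\big\}.$$

We use $\min(a,b)^2\le a^{2-q/2}b^{q/2}$, (3.3) and Lemma 2. They give $E(v^T(G_j-G)u)^2\le Cw_j^2n^{-q/2}$. The sum of these bounds over $j$ is $O(\omega^2)$. By the Efron–Stein inequality it also bounds $\operatorname{var}(v^TGu)$. Therefore

$$E(v^T(G_i-A)u)^2\le C\omega^2. \tag{5.14}$$

Next we show that

$$E|F_k(G_i;v,\xi)-F_k(A;v,\xi)|\le Ck^2\omega\big(\|EX\xi\|+\rho(\xi)\big). \tag{5.15}$$

Write $\psi_A=\psi(kX^TAX/n)$, and let $E'$ denote integration over $X$. The difference in (5.15) equals

$$k\,v^T(G_i-A)\,E'[X\xi(1-\psi_A)]+k\,E'\big[v^TG_iX\,\xi\,(\psi_A-\psi_{G_i})\big].$$

The vector $E'[X\xi(1-\psi_A)]$ is nonrandom. By (5.2) its norm is at most $\|EX\xi\|+3k\rho(\xi)$. So (5.14) bounds the first term.

For the second term we condition on $X$. By (5.3) and (5.14), the conditional $L^2$ norm of $\psi_A-\psi_{G_i}$ is at most $Ck\omega\ell$. The conditional $L^2$ norm of $v^TG_iX$ is $(X^TQX)^{1/2}$, where $Q=EG_ivv^TG_i$ has bounded trace. The Cauchy–Schwarz inequality now gives (5.15).

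We apply (5.15) twice. First take $\xi=u^TX$, for which $\|EX\xi\|=1$ and $\rho(\xi)\le1$. From $GS=I-n^{-2}G$ and (5.9),

$$v^T(I-n^{-2}A)u=\frac1n\sum_iEF_{w_i}(G_i;v,u^TX)=v^TA\Phi_\mu(A)u+O(\omega),$$

uniformly in $u$ and $v$. Hence $\|A\Phi_\mu(A)-I\|\le C\omega$, and (5.4) gives $|b_\mu(A)-B_\mu|\le C\sqrt n\rho\omega$.

Now take $v=c$ and $\xi=m$. Since $EXm=0$ and $n^{-1/2}\sum_iF_{w_i}(A;c,m)=b_\mu(A)$, the lemma follows. □

Let $w_i^*$ be the number of times that observation $i$ occurs in the resample. Below, $O_P$ and $o_P$ refer to the joint law of the sample and the resample.

LEMMA 5. *If* (3.3) *holds, then*

$$T=\frac1{\sqrt n}\sum_iZ_i\varepsilon_i+B_0+o_P(1)+O_P(\sqrt n\rho\omega),$$

$$T^*=\frac1{\sqrt n}\sum_i(w_i^*-1)Z_i\varepsilon_i+B_1-B_0+o_P(1)+O_P(\sqrt n\rho\omega).$$

*If $m=0$, the same expansions hold without* (3.3) *and without the $O_P$ terms.*

PROOF. Let $\hat\beta(w)$ be the least squares estimate with admissible weights $w$, which have empirical distribution $\mu$. On the event $\lambda_{\min}(S)\ge1/2$ we have $\|S^{-1}-G\|\le4n^{-2}$. Also $E\|n^{-1/2}\sum w_iX_i\varepsilon_i\|^2\le Cp$. Thus $\sqrt n\,c^T(\hat\beta(w)-\beta)=\tilde T(w)+o_P(1)$. Lemmas 3 and 4 give, uniformly in $w$,

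$$\sqrt n\,c^T(\hat\beta(w)-\beta)=\frac1{\sqrt n}\sum_iw_iZ_i\varepsilon_i+B_\mu+o_P(1)+O_P(\sqrt n\rho\omega). \tag{5.16}$$

If $m=0$, then $F_k(\cdot\,;c,m)=0$ and $B_\mu=0$, so Lemma 4 is not needed. The choice $w_i\equiv1$ gives the expansion of $T$.

The vector $w^*$ is independent of the sample, $\hat\beta^*=\hat\beta(w^*)$, and $Ew_i^{*3}\le5$. So $w^*$ is admissible with probability at least $1-5/C_0$. Since $C_0$ is arbitrary, (5.16) holds for $w^*$ and its empirical distribution $\mu^*$. In view of (5.6) and $\rho\to0$, it remains to show that

$$E|\mu^*-\mu_1|=O(n^{-1/2}). \tag{5.17}$$

PROOF OF (5.17). Draw uniform indices one after another. Let $\mu^{(s)}$ be the empirical distribution of the $n$ counts after $s$ draws, so that $\mu^*=\mu^{(n)}$. The next draw hits an index whose count is binomial with parameters $s$ and $1/n$. Therefore $E|\mu^{(s+1)}-\mu^{(s)}|\le C(1+s^2/n^2)/n$.

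For an independent Poisson variable $\Pi_n$ with mean $n$, this gives

$$E|\mu^{(\Pi_n)}-\mu^{(n)}|\le\frac Cn\,E|\Pi_n-n|(2+\Pi_n^2/n^2)=O(n^{-1/2}).$$

After $\Pi_n$ draws the counts are i.i.d. with law $\mu_1$. Hence $E|\mu^{(\Pi_n)}-\mu_1|\le\sum_kk^2(\mu_1(k)/n)^{1/2}=O(n^{-1/2})$. □

For wild bootstrap take $w_i\equiv1$ and put $\hat Z_i=c^TS^{-1}X_i$. Then

$$T^W=\frac1{\sqrt n}\sum_iU_i\hat Z_i\hat\varepsilon_i,\qquad\hat\sigma^2=\frac1n\sum_i\hat Z_i^2\hat\varepsilon_i^2 .$$

LEMMA 6. *The average $n^{-1}\sum_i(\hat Z_i\hat\varepsilon_i-Z_i\varepsilon_i)^2$ is $o_P(1)$ if $m=0$. It is $o_P(1)+O_P(pn^{4/q-2})$ if* (3.3) *holds.*

PROOF. Put $\bar u=n^{-1}\sum X_j\varepsilon_j$, so that $\hat\varepsilon_i=\varepsilon_i-X_i^TS^{-1}\bar u$ and $\|\bar u\|=o_P(1)$. On the event $\lambda_{\min}(S)\ge1/2$, replacing $S^{-1}$ by $G$ changes $\hat Z_i\hat\varepsilon_i$ by at most $Cn^{-2}\|X_i\|(|\varepsilon_i|+\|X_i\|\|\bar u\|)$. The maximum of these bounds is $o_P(1)$, because $\sum_i\|X_i\|^2(1+\varepsilon_i^2)=O_P(np)$.

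Write $z_i=c^TGX_i$ and $P_{ij}=X_i^TGX_j/n$. After the replacement, $\hat Z_i\hat\varepsilon_i-Z_i\varepsilon_i$ becomes

$$(z_i-Z_i)\varepsilon_i-z_i\psi(h_i)\varepsilon_i-V_i,\qquad V_i=z_i\sum_{j\ne i}P_{ij}\varepsilon_j .$$

The first two terms tend to 0 in $L^2$, by (5.9)–(5.11).

Let $m=0$. By (5.12), $|z_i|\le|a_i|+|a_j|$, and so $|z_iP_{ij}|\le\Theta_{ij}$. Given the design, the errors are independent and centered. Since $\Theta_{ij}$ is symmetric in $i$ and $j$, (5.13) gives

$$EV_i^2\le\sum_{j\ne i}E\Theta_{ij}^2\varepsilon_j^2\le C\tau\to0.$$

Now assume (3.3), and put $\bar u_i=n^{-1}\sum_{j\ne i}X_j\varepsilon_j$. By (5.9), $|V_i|\le|c^TG_iX_i|\,|X_i^TG_i\bar u_i|$. Also $E\|\bar u_i\|^2\le\Lambda p/n$. Integrating first over $X_i$, we get

$$E|V_i|^{q/2}\mathbf 1[\|G_i\|\le2]\le CE\|\bar u_i\|^{q/2}\le C(p/n)^{q/4}.$$

By Lemma 2, $\max_i\|G_i\|\le2$ with probability tending to one. Since $q/2\le2$,

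$$\frac1n\sum_iV_i^2\le\frac1n\Big(\sum_i|V_i|^{q/2}\Big)^{4/q}=O_P(pn^{4/q-2}).\qquad\square$$

PROOF OF THEOREM 2. Under (3.3), Jensen's inequality gives $E\ell^2\le Eh^{q/2}\le C(p/n)^{q/2}$. With (5.1) and (3.4) we obtain

$$\sqrt n\,\rho\,\omega\le C(pn^{4/q-2})^{q/4}\to0 .$$

So in both cases of the theorem all remainders in Lemmas 5 and 6 are $o_P(1)$. Put $\xi_i=Z_i\varepsilon_i$. Up to $o_P(1)$, the variables $T-B_0$, $T^*-(B_1-B_0)$ and $T^W$ are equal to

$$\frac1{\sqrt n}\sum_i\xi_i,\qquad\frac1{\sqrt n}\sum_i(w_i^*-1)\xi_i,\qquad\frac1{\sqrt n}\sum_iU_i\xi_i .$$

By Markov's inequality the remainders are also negligible conditionally on the sample, in probability.

By (2.3), the first sum divided by $\sigma$ is asymptotically standard normal. Truncation of $\xi_i^2$ at $\gamma n$ and (2.3) also give

$$\max_i\xi_i^2/n\to0,\qquad\frac1n\sum_i\xi_i^2-\sigma^2\to0\quad(\text{in probability}).$$

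Given the sample, the second sum consists of $n$ i.i.d. centered terms, one for each draw. They are bounded by $2\max|\xi_i|/\sqrt n$, and their total variance is $\sigma^2+o_P(1)$. The third sum has conditional variance $\sigma^2+o_P(1)$. Its Lindeberg sum is at most

$$\Big(\frac1n\sum_i\xi_i^2\Big)E^*U_1^2\,\mathbf 1\big[U_1^2\max_i\xi_i^2\ge\gamma n\big]=o_P(1).$$

The Lindeberg theorem therefore applies conditionally to both sums. Since $\sigma$ is bounded away from 0 and $\infty$, the three approximations in $d_\infty$ follow, and so do the two criteria. The statement on $\hat\sigma^2$ follows from Lemma 6. □

PROOF OF THEOREM 1. Part (c) follows from Theorem 2, because $B_0=B_1=0$ if $m=0$.

For (b), Theorem 2 applies with $q=4$. The functions $\phi_j$ have Lipschitz constant at most 2, and $c^T\Gamma_jX\varepsilon$ is centered. As in Remark 2 of Chang, Kuchibhotla and Rinaldo (2023), which treats the first order bias, we write the bias as a covariance:

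$$|B_j|=\sqrt n\,\big|\operatorname{cov}\big(\phi_j(X^T\Gamma_jX/n),\,c^T\Gamma_jX\varepsilon\big)\big|\le C\big(\operatorname{var}(X^T\Gamma_jX)/n\big)^{1/2}\to0 .$$

For independent components put $X'=X-EX$, and note that $\|EX\|\le1$. Expanding the products gives $E(d^TX')^4\le C\|d\|^4$ and $\operatorname{var}(X'^TAX')\le C\operatorname{trace}A^2\le Cp\|A\|^2$. The cross term $2(EX)^TAX'$ has variance at most $4\|A\|^2$. Hence (2.5) holds.

For (a) put $g=\phi_1-2\phi_0+1$. Since $EZm=0$,

$$b_0(I)=-\sqrt n\,E\psi(h)Zm,\qquad b_1(I)-2b_0(I)=\sqrt n\,Eg(h)Zm. \tag{5.18}$$

We have $\phi_1(t)=E(1+(\Pi+1)t)^{-1}$. By Jensen's inequality and $(1+x)^{-1}\le1-x+x^2$,

$$(1+2t)^{-1}\le\phi_1(t)\le\min\{\phi_0(t),\,1-2t+5t^2\}.$$

This implies

$$\frac{2t^2}{(1+t)(1+2t)}\le g(t)\le\min(5t^2,1). \tag{5.19}$$

Let $\delta\ge1/3$ and $q=2+1/\delta$, so that $2<q\le5$. Then $p=o(n^{(q-2)/(q-1)})$. Because $(q-2)/(q-1)<2-4/q$, Theorem 2 applies with the exponent $\min(q,4)$.

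By (2.4) and Jensen's inequality, $E(1+|m|)(X^TQX)^{q/2}\le C$ for every positive semidefinite $Q$ of trace 1. This includes $Q=I/p$. Put $y=p/n$. Hölder's inequality gives

$$E(1+|m|)(X^TQX)^{j/2}h^s\le Cy^s\qquad\text{for }j=1,2\text{ and }0\le s\le(q-j)/2 .$$

Since $\ell^k\le h^s$ for $0\le s\le k$, we obtain

$$\rho\le Cy^{\min\{1,(q-1)/2\}},\qquad\tau_0\le Cy^{\min\{1,(q-2)/2\}},\qquad E|Zm|\ell^2\le Cy^{(q-1)/2}.$$

In particular $\rho\tau_0\le Cy^{(q-1)/2}$. By (5.5), (5.18) and (5.19),

$$|B_1-2B_0|\le C\sqrt n\,y^{(q-1)/2}=C(p^{1+\delta}/n)^{1/(2\delta)}\to0 .$$

If $\delta\ge1$, then $q\le3$, and $|B_0|\le C\sqrt n\rho$ satisfies the same bound. □

PROOF OF THEOREM 3. Let $\alpha$ be $\alpha^*(q)$ or $\alpha^W(q)$, according to the procedure. Sufficiency follows from Theorem 1(a) with $\delta=1/\alpha-1$, because then $2+1/\delta\le q$.

For necessity, suppose that $p\ge an^\alpha$ along a subsequence, for some $a>0$. We work along this subsequence; for the other $n$, let $X$ and $\varepsilon$ consist of independent random signs. We first construct a model of dimension $p_0=\lceil an^\alpha\rceil$.

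Let $L$ be large, with $t=L^2p_0/n\le1$, and put $\pi=L^{-q}$. Let $R$ take the values $L,r,0$ with probabilities $\pi,\frac12-\pi,\frac12$, where $r>0$ is determined by $ER^2=1$. Put $f(L)=1$ and $f(0)=0$, and determine $f(r)$ by $ERf(R)=0$. For large $L$ we have $1\le r^2\le3$ and $|f|\le1$. With independent random signs $\zeta_0,\dots,\zeta_{p_0}$, independent of $R$, define

$$X=R(\zeta_1,\dots,\zeta_{p_0})^T,\qquad Y=\varepsilon=f(R)\zeta_1+\zeta_0,\qquad c=e_1 .$$

Then (1.2) and (1.3) hold, $|\varepsilon|\le2$ and $\sigma^2\ge1$. Since $ER^q$ is bounded, Khinchine's inequality gives (4.1). This also implies the Lindeberg condition.

In this model $h=tR^2/L^2\le t$ and $m=f(R)\zeta_1$. With $t'=tr^2/L^2$ we find

$$\tau_0\le t(L^{2-q}+9L^{-2}),\qquad\rho\le2L^{1-q}t,\qquad b_j(I)=\sqrt n\,L^{1-q}\big(\phi_j(t)-\phi_j(t')\big).$$

Moreover $\psi(t)-\psi(t')\ge t(1/2-3L^{-2})$. By (5.19), $g(t)-g(t')\ge t^2(1/3-45L^{-4})$. For $C_0=5$ the constant in (5.5) is absolute. So there is an $L_0=L_0(q)$ such that for $L\ge L_0$,

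$$|B_0|\ge\tfrac14\sqrt n\,L^{1-q}t,\qquad B_1-2B_0\ge\tfrac14\sqrt n\,L^{1-q}t^2. \tag{5.20}$$

If $\alpha=(q-2)/(q-1)$, choose $L=\sqrt{n/p_0}$. Then $t=1$, and both bounds in (5.20) are at least $a^{(q-1)/2}/4$. Theorem 2 applies with the exponent $\min(q,4)$ and shows inconsistency.

Otherwise choose $L=L_0$. Then $R$ is bounded, and Theorem 2 applies with the exponent 4. For $\alpha=1/2$ the first bound in (5.20) stays away from 0. For $\alpha=3/4$ the second one does.

Finally, append to $X$ a vector of $p-p_0$ new random signs, multiplied by $\sqrt2\,\mathbf 1[R=0]$. The enlarged sequence of models belongs to $\mathscr C_q$. Every observation is supported in one of the two blocks of coordinates. All Gram matrices are therefore block diagonal, and $T$, $T^*$ and $T^W$ are unchanged. □

PROOF OF THEOREM 4. Consistency of bootstrap implies $d_\infty(\mathscr L(T^*),\mathscr L(T))\to0$ for the unconditional law of $T^*$, and likewise for $T^W$. We show that this fails.

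(a) Let $p=\lfloor n/\log n\rfloor$ and $c=e_1$. The components of $X$ are $R_j\zeta_j$, where all factors are independent and the $\zeta_j$ are random signs. Each $R_j$ equals $\sqrt n$ with probability $n^{-q/2}$. Otherwise it equals the number $r\in(0,1]$ which makes $ER_j^2=1$. Then $r\to1$ and $ER_j^q\le2$. The inequalities of Khinchine and Jensen give (3.3).

Let $\Omega_0$ be the event that no $R_j$ equals $\sqrt n$. Let $\Omega_1$ be the event that exactly one does and that $R_1=r$. Then $P(\Omega_0)\to1$ and $\pi=P(\Omega_1)\sim pn^{-q/2}$. With a further random sign $\zeta_0$, put

$$s=\frac{\sqrt\pi}{\log n},\qquad m=s\,\zeta_1\Big(\frac{\mathbf 1_{\Omega_1}}{P(\Omega_1)}-\frac{\mathbf 1_{\Omega_0}}{P(\Omega_0)}\Big),\qquad Y=\varepsilon=m+\zeta_0 .$$

Then $EX\varepsilon=0$ and $Em^2\to0$. The matrices $E(XX^T|\Omega_k)$ are diagonal, with entries at most $1+n/(p-1)=O(\log n)$. Hence

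$$\sup_{\|d\|=1}E(d^TX)^2m^2=O(1/\log n),\qquad\rho=O(s\sqrt{\log n}).$$

The first bound and (3.3) imply (2.2) and (2.3).

Furthermore $\tau_0=ER_1^2\ell\le n^{1-q/2}+p/n=O(1/\log n)$. Thus $\rho(\tau_0+\omega)=o(s)$. Since $h\to1$ on $\Omega_1$ and $h\to0$ on $\Omega_0$,

$$b_j(I)=\sqrt n\,s\,\big(\phi_j(1)-1+o(1)\big),\qquad ns^2\sim n^{2-q/2}/\log^3n\to\infty .$$

Now $\phi_0(1)=1/2$ and $\phi_1(1)=e^{-1}$. Lemma 5 and (5.5) give, in probability,

$$\frac T{\sqrt n\,s}\to-\frac12,\qquad\frac{T^*}{\sqrt n\,s}\to\frac1e-\frac12 .$$

By Lemma 6, $\hat\sigma^2=O_P(n^{4/q-1})$. This is $o_P(ns^2)$, because $(4-q)/q<(4-q)/2$. Hence $T^W/(\sqrt n\,s)\to0$ in probability. Both procedures are inconsistent.

(b) With probability $\pi=2p/n$ let $X$ be $N(0,I/\pi)$, and otherwise let $X=0$. Then $\sigma=1$, and the Lindeberg condition holds because $p\to\infty$. If $\liminf p/n>0$, (4.1) holds for every $q$.

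Let $K$ be the number of nonzero design vectors. Let $K^*$ be the number of distinct nonzero design vectors in the resample. Then $K/p\to2$ and $K^*/p\to2(1-e^{-1})$ in probability. Given the design, $T$ is centered normal. Given $K$, its conditional variance $v$ is distributed as $2p/\chi^2_{K-p+1}$. So $v\to2$ in probability, and $\mathscr L(T)\to N(0,2)$.

Now condition on the design and on $w^*$. If $K^*\geq p$, then $\hat\beta^*$ is a linear unbiased estimate based on $K^*$ observations. By the Gauss–Markov theorem, $n\operatorname{var}(c^T\hat\beta^*)$ is at least the corresponding variance for unweighted least squares on these observations. That variance tends to $2/(1-2/e)>7$ in probability. The same theorem shows that $c^T\hat\beta$ and $T^*$ are conditionally uncorrelated. So $T^*$ is conditionally centered normal, with a variance which exceeds 5 with probability tending to one. Its law cannot converge to $N(0,2)$.

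For wild bootstrap let $\hat P_{ii}$ be the diagonal elements of the hat matrix. Given which design vectors are nonzero, each corresponding $\hat P_{ii}$ has the beta distribution with parameters $p/2$ and $(K-p)/2$. Exponential bounds for chi-square variables show that these elements tend to $1/2$ uniformly, in probability. Since $n^{-1}\sum\hat Z_i^2=v$,

$$E\big((T^W)^2\,\big|\,X_1,\dots,X_n\big)=\frac1n\sum_i\hat Z_i^2(1-\hat P_{ii})\to1\quad(\text{in probability}).$$

Therefore $\limsup E\min\{(T^W)^2,M\}\le1$ for every $M$. This excludes the limit $N(0,2)$. □

## REFERENCES

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CATTANEO, M. D., JANSSON, M. and NEWEY, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* **113** 1350–1361.

CHANG, W. and KUCHIBHOTLA, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

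CHANG, W., KUCHIBHOTLA, A. K. and RINALDO, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

DECREUSEFOND, L. and HALCONRUY, H. (2019). Malliavin and Dirichlet structures for independent random variables. *Stochastic Process. Appl.* **129** 2611–2653.

EFRON, B. (1982). *The Jackknife, the Bootstrap and Other Resampling Plans.* SIAM, Philadelphia.

EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19** (5) 1–66.

FREEDMAN, D. A. (1981). Bootstrapping regression models. *Ann. Statist.* **9** 1218–1228.

KOLTCHINSKII, V. and MENDELSON, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015** 12991–13008.

KUCHIBHOTLA, A. K., RINALDO, A. and WASSERMAN, L. (2020). Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

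LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LIANG, C. and MA, W. (2026). Diffusion bootstrap for high-dimensional linear models. arXiv:2607.24324.

LIU, R. Y. (1988). Bootstrap procedures under some non i.i.d. models. *Ann. Statist.* **16** 1696–1708.

LOUART, C. and COUILLET, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

MAMMEN, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

NIU, C., LIAO, Z., LING, Z. and MAHONEY, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14** 1261–1295.
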